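# WHICH CLASSIFIER DOES GENERALIZED ADAPTIVE MOMENT ESTIMATION SELECT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized adaptive moment estimation (Game) divides its update by the $p$th power of one nondecreasing buffer, which is fed with $q$th powers of gradient magnitudes. The exponent $q$ was introduced to improve generalization. We determine how it affects the classifier that is learned. On linearly separable data, with full gradients, any momentum and a small constant learning rate $\alpha$, Game asymptotically forgets its initialization if and only if $q\le1$ and $\alpha/(1-\beta_2)\to\infty$. It then selects the maximum $\ell_r$-margin classifier, where $r=(2-pq)/(1-pq)$. Otherwise a single training point can dictate the norm whose margin is maximized. For $q=1$, in the limit $\beta_2\to1$, we extend the $\ell_r$ bias to smooth homogeneous networks. This extension holds in discrete time, with momentum, and without assuming that the direction of the iterates converges.

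## 1 INTRODUCTION

When many classifiers fit the training data, the optimizer chooses among them. Gradient descent maximizes the $\ell_2$ margin (Soudry et al. (2018); Lyu & Li (2020)). Steepest descent and mirror descent maximize the margin in a norm built into the update (Gunasekar et al. (2018); Sun et al. (2022); Tsilivis et al. (2025)).

An adaptive method learns its own geometry. Adam discounts old gradients, and it has an $\ell_\infty$ bias when its learning rate decays and its stability constant is zero (Zhang et al. (2024)). Gronich & Vardi (2026a) extend this to smooth homogeneous networks, in continuous time and assuming directional convergence. Under other schedules, large early gradients can make Adam's limit depend on its initialization (Gronich & Vardi (2026b)).

The results for nondecreasing buffers are less explicit. AdaGrad maximizes a weighted $\ell_2$ margin, but the weights are the unknown limit of its buffer (Gunasekar et al. (2018); Qian & Qian (2019); Wang et al. (2021)).

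The paper *Generalized Adaptive Moment Estimation* (henceforth the Game paper) introduces a nondecreasing buffer with two exponents $(p,q)$. Its convergence rates depend on them through the product $pq$. Nevertheless, it argues that their roles differ, and it reports good validation results at $(p,q)=(1/2,1)$. This raises a question: *does $q$, separately from $pq$, decide which classifier is learned?*

Table 1: Implicit bias of adaptive methods

| Method | Model | Margin | Main conditions |
|---|---|---|---|
| AdaGrad (Qian & Qian; Wang et al.) | linear; homogeneous | $\ell_2$ with trajectory-dependent weights | small steps |
| Adam (Zhang et al.) | linear | $\ell_\infty$ | decaying steps |
| Adam (Gronich & Vardi (2026a)) | homogeneous | $\ell_\infty$ (KKT) | flow, decaying steps, direction assumed to converge |
| **Game, $q\le1$** (Theorem 1) | linear | $\ell_r$, with a rate | small constant step, $\alpha/(1-\beta_2)\to\infty$ |
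| **Game, otherwise** (Theorem 2) | linear | depends on initialization | small constant step |
| **Game, $q=1$** (Theorem 3) | homogeneous | $\ell_r$ (KKT) | small constant step, $\beta_2\to1$, initial loss below 1 |

Our contribution has two parts. The first is a necessary and sufficient condition for Game to forget its initialization on linear models, together with the classifier it then selects. The pairs $(1/2,1)$ and $(1/4,2)$ have the same product and lie on opposite sides of the threshold. The second part treats deep models at $q=1$, where the buffer bounds the weights along every trajectory. To our knowledge, neither a threshold in $q$ nor these limits have been established before.

## 2 PROBLEM SETUP

Operations and inequalities on vectors are entrywise. We write $\|\cdot\|$ for the Euclidean norm and $\|w\|_{[h]}^2=\sum_ih_iw_i^2$. Positive constants $c,C$ may change between lines. Throughout,
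$$0<p<1,\qquad 0<s:=pq<2,\qquad \beta:=\beta_1\in[0,1).$$
When $s<1$, we put $r=(2-s)/(1-s)$. The dual of the $\ell_r$ norm is then $\|\cdot\|_*=\|\cdot\|_{2-s}$.

Game starts from $m_0=\hat v_0=0$. With $g_t=\nabla f(x_t)$ and $\beta_2\in(0,1)$, it computes
$$m_t=\beta m_{t-1}+(1-\beta)g_t,\quad \hat v_t=\max\{\hat v_{t-1},\beta_2\hat v_{t-1}+(1-\beta_2)|g_t|^q\},\quad x_{t+1}=x_t-\alpha\hat v_t^{-p}m_t .$$
We always assume that $g_1$ has no zero entry, as the first step requires. Set
$$\gamma=1-\beta_2,\qquad S_t=\hat v_t/\gamma,\qquad \eta=\alpha\gamma^{-p},\qquad \Lambda=\alpha/\gamma .$$
The method becomes
$$S_t=S_{t-1}+(|g_t|^q-\gamma S_{t-1})_+,\qquad x_{t+1}=x_t-\eta S_t^{-p}m_t. \tag{1}$$
We also allow $\gamma=0$ in (1). On every finite horizon, this is the limit of Game as $\beta_2\to1$ with $\eta$ fixed.

The objective is $f(x)=\sum_{k=1}^n\ell(\phi_k(x))$, where $\phi_k$ is the signed output on example $k$, and $\ell(y)$ is $e^{-y}$ or $\log(1+e^{-y})$. Following Ji & Telgarsky (2021), we use the smoothed margin $\psi=\ell^{-1}(f)\le\min_k\phi_k$. Write
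$$\psi_t=\psi(x_t),\qquad u_t=\nabla\psi(x_t),\qquad \omega_t=-\ell'(\psi_t),$$
so that $g_t=-\omega_tu_t$.

## 3 TWO PROPERTIES OF THE BUFFER

We separate the size of the buffer from its shape. With $a=(2-s)/q$, define
$$N_t=\|S_t\|_a,\quad h_t=(S_t/N_t)^p,\quad \theta_t=\eta\omega_tN_t^{-p},\quad \|\cdot\|_{(t)}=\|\cdot\|_{[1/h_t]},\quad \Phi_t=\|u_t\|_{(t)}^2.$$
Here $\|\cdot\|_a$ is a quasi-norm if $a<1$. Let
$$\pi_t=(S_t/N_t)^a,\qquad \sigma_t=|u_t|(N_t/S_t)^{1/q}.$$
Then $\pi_t$ is a probability vector, and Jensen's inequality gives
$$\Phi_t=\sum_i\pi_{t,i}\sigma_{t,i}^2\ \ge\ \Big(\sum_i\pi_{t,i}\sigma_{t,i}^{2-s}\Big)^{2/(2-s)}=\|u_t\|_{2-s}^2. \tag{2}$$
This is the variational bound behind iteratively reweighted least squares (see Daubechies et al. (2010)). The first property is that a buffer update never loosens it.

**Lemma 1.** *For $t\ge2$, we have $\Phi_t^-:=\|u_t\|_{(t-1)}^2\ge\Phi_t$. Put $\kappa_t=\omega_t^q/N_t$ and $D_t=\sum_i\pi_{t,i}(\sigma_{t,i}-\sqrt{\Phi_t})_+^2$. If $q\le1$, then*
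$$\Phi_t^--\Phi_t\ge p\,(N_{t-1}/N_t)^p\big(q\,\Phi_t^{q/2}\kappa_tD_t-\gamma\Phi_t\big). \tag{3}$$

**Remark 1.** *The proof uses the one-buffer design: the relative growth of a coordinate is a monotone function of $\sigma_{t,i}$. In AMSGrad and PAdam, this growth also depends on a second buffer.*

The second property is that the buffer controls the distance travelled.

**Lemma 2.** *For every gradient sequence,*
$$|x_{T+1}-x_1|\le\Pi_T:=\eta\sum_{t\le T}|g_t|S_t^{-p},\qquad \sum_{t\le T}|g_t|^qS_t^{-p}\le\Big(\frac1{1-p}+\gamma(T-1)\Big)S_T^{1-p}. \tag{4}$$
*If $q=1$, then also*
$$\frac{\eta\,\|S_T^{1-p}\|_r}{1-p}=\frac{\eta N_T^{1-p}}{1-p}\le\sum_{t\le T}\theta_t\|u_t\|_*+\frac{2\eta\max_{t\le T}\|g_t\|_*}{(1-p)N_1^p}. \tag{5}$$

*Proof.* Both lemmas are proved in Appendix A. □

## 4 IMPLICIT BIAS OF GAME

### 4.1 ANALYSIS FOR LINEAR CLASSIFIERS

Let $\phi_k(x)=\langle z_k,x\rangle$, and suppose that $\mathcal W=\{w:\langle z_k,w\rangle\ge1\ \forall k\}$ is nonempty. We make no other assumption on the data. For a positive vector $h$, let $w_h$ minimize $\|w\|_{[h]}$ over $\mathcal W$. For $s<1$, let $w^*$ minimize $\|w\|_r$ over $\mathcal W$. The maximum $\ell_r$ margin is $\mu=1/\|w^*\|_r$.

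The following step-size condition is in force throughout this subsection.

**Assumption 1.** *$\epsilon:=\eta\,\omega_1\max_i|g_{1,i}|^{-s}\le\epsilon_0$, where $\epsilon_0$ is given by Lemma 3.*

For a fixed initial point, this says that $\alpha/(1-\beta_2)^p$ is small. Since $p<1$, it allows $\Lambda\to\infty$.

**Lemma 3.** *There are $\epsilon_0,c,C$, depending only on the data, $\ell$, $p$, $q$ and $\beta$, such that for every $\gamma\in[0,1)$:*

1. *$c\theta_t\le\psi_{t+1}-\psi_t\le C\theta_t\le1$, $\ \|x_{t+1}-x_t\|_{[h_t]}\le C\theta_t$, and $N_{t+1}\le CN_t$.*
2. *$c\le\Phi_t\le C$ and $\sum_{t\ge2}(\Phi_t^--\Phi_t)\le C$. Moreover, $\Phi_t+W_t$ is nonincreasing for some $W_t\ge0$ with $\sum_tW_t\le C$.*
3. *$\psi_{t+1}-\psi_t\ge\theta_t(\Phi_t-\xi_t)$ for some $\xi_t$ with $\sum_t\xi_t^2\le C$.*

The next statement is the analogue for Game of the theorem of Qian & Qian (2019).

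**Proposition 1.** *If $\gamma>0$, then $\psi_t\to\infty$, the weights $h_t$ eventually equal a constant vector $h$, and $x_t/\psi_t\to w_h$.*

*Proof.* Lemma 3 and Proposition 1 are proved in Appendix B. □

Our main results identify this limit.

**Theorem 1** (forgetting). *Let $q\le1$. Put $\nu=1$ if $q=1$, and $\nu=(1-p)/(2-p)$ if $q<1$. There are $C$ and $\Lambda_0$, which may depend on $x_1$ but not on $(\alpha,\beta_2)$, such that the limit in Proposition 1 satisfies*
$$\|w_h-w^*\|\le C(\log\Lambda)^{-\nu/2}\qquad\text{whenever }\Lambda\ge\Lambda_0 .$$
*If $\gamma=0$, then $x_t/\psi_t\to w^*$, and the normalized $\ell_r$ margin of $x_t$ is at least $\mu-O((\log t)^{-\nu})$.*

*Proof.* Appendix C. □

**Theorem 2** (remembering). *Let $v$ satisfy $\langle z_k,v\rangle>0$ for all $k$. Suppose that the minimum of these values is attained at a unique example $z$, and that $z$ has no zero entry. Fix $\varepsilon>0$ and $\Lambda_1<\infty$. For every sufficiently large $M$, Game started at $x_1=Mv$ satisfies*
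$$\|w_h-w_{|z|^s}\|\le\varepsilon .$$
*If $q>1$, this holds for all $(\alpha,\beta_2)$ obeying Assumption 1. If $q\le1$, it holds for all such pairs with $\Lambda\le\Lambda_1$.*

*Proof.* Appendix D. □

Consider a sequence of pairs $(\alpha,\beta_2)$ with $\alpha/(1-\beta_2)^p\to0$. We say that Game *forgets its initialization* along it if, for every separable dataset and any two initial points, the distance between the two limiting directions tends to zero.

**Corollary 1.** *Game forgets its initialization if and only if $q\le1$ and $\alpha/(1-\beta_2)\to\infty$. In that case, the limiting directions tend to that of $w^*$.*

*Proof.* Sufficiency is Theorem 1. If the condition fails, then either $q>1$ or $\Lambda$ is bounded along a subsequence. Theorem 2 then applies to the two directions $v$ in Section 5, which give different limits. □

### 4.2 ANALYSIS FOR HOMOGENEOUS NETWORKS

Lemma 3 relies on the concavity of $\psi$. At $q=1$, the two sums in (4) coincide up to the factor $\eta$, and this lets us dispense with concavity.

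**Assumption 2.** *Each $\phi_k$ is positively homogeneous of degree $L\ge1$, and $\nabla\phi_k$ is locally Lipschitz away from the origin. The loss is exponential, and $f(x_1)<1$.*

The model class includes deep linear networks and bias-free networks with squared ReLU activations. The last condition is the separability condition of Lyu & Li (2020), imposed at the first iterate.

**Theorem 3** (networks). *Let $q=1$ and $\gamma=0$, and suppose that Assumption 2 holds. For every sufficiently small $\eta$, we have $f(x_t)\to0$. Moreover, every limit point of $x_t/\|x_t\|_r$ is a positive multiple of a KKT point of*
$$\min_x\ \tfrac1r\|x\|_r^r\quad\text{subject to}\quad\phi_k(x)\ge1\ \ \forall k,\qquad r=\frac{2-p}{1-p}.$$

*Proof.* Appendix E. □

## 5 A WORKED EXAMPLE

Let $d\ge2$ and $A>1$, and take $z_1=(1,\dots,1)$ and $z_2=(1,A,\dots,A)$. For every $r\in(1,\infty)$, the maximum $\ell_r$ margin is $d^{1-1/r}$, attained in the direction $(1,\dots,1)$.

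For $v=(1,\dots,1)$, the closest example is $z_1$. For $v=(1,-1/(2A),0,\dots,0)$, it is $z_2$. The corresponding targets in Theorem 2 are
$$w_{|z_1|^s}\propto(1,\dots,1),\qquad w_{|z_2|^s}\propto(1,A^{-s},\dots,A^{-s}).$$
Indeed, each solves its weighted problem under the first constraint alone, and satisfies the second constraint strictly.

As $A\to\infty$, the $\ell_r$ margin of the second classifier tends to $1$. A point that is not even a support vector can therefore cost a factor approaching $d^{1-1/r}$. At $(p,q)=(1/4,2)$, no choice of $(\alpha,\beta_2)$ obeying Assumption 1 repairs this initialization. At $(p,q)=(1/2,1)$, increasing $\Lambda$ recovers the maximum $\ell_3$-margin classifier from any initial point.

## 6 CONCLUSIONS AND FUTURE WORKS

The exponent $q$ decides whether Game can forget its initialization, and the product $pq$ decides which margin it then maximizes. The empirically preferred value $q=1$ is the largest that permits forgetting.

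Our results concern full gradients, and we do not claim that the logarithmic rates are sharp. They do not by themselves explain the experiments of the Game paper, which use mini-batches and $\Lambda=1$. Sampling can change the bias of Adam (Baek et al. (2025)), and its effect on Game remains open. So does the network case with $q<1$, or with $t\to\infty$ at fixed $\beta_2$.

## REFERENCES

- *Generalized Adaptive Moment Estimation* (the Game paper).
- Baek, Song, Yun (2025). Implicit bias of per-sample Adam on separable data. arXiv:2510.26303.
- Daubechies, DeVore, Fornasier, Güntürk (2010). Iteratively reweighted least squares minimization for sparse recovery. *CPAM*.
- Gronich, Vardi (2026a). The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340.
- Gronich, Vardi (2026b). Watch your step: Adam's margin maximization bias depends on the learning rate schedule. arXiv:2611.01929.
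- Gunasekar, Lee, Soudry, Srebro (2018). Characterizing implicit bias in terms of optimization geometry. *ICML*.
- Ji, Telgarsky (2021). Characterizing the implicit bias via a primal-dual analysis. *ALT*.
- Lyu, Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- Qian, Qian (2019). The implicit bias of AdaGrad on separable data. arXiv:1906.03559.
- Soudry, Hoffer, Nacson, Gunasekar, Srebro (2018). The implicit bias of gradient descent on separable data. *JMLR*.
- Sun, Ahn, Thrampoulidis, Azizan (2022). Mirror descent maximizes generalized margin and can be implemented efficiently. *NeurIPS*.
- Tsilivis et al. (2025). Flavors of margin: implicit bias of steepest descent in homogeneous neural networks. *ICLR*.
- Wang, Meng, Chen, Liu (2021). The implicit bias for adaptive optimization algorithms on homogeneous neural networks. arXiv:2012.06244.
- Zhang, Zou, Cao (2024). The implicit bias of Adam on separable data. arXiv:2406.10650.

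APPENDIX

## A PROOFS OF LEMMAS 1 AND 2

**Lemma 1.** We drop the index $t$ where possible, and write $\mathbb E$ for averaging under $\pi$. Since $|g_i|^q/S_{t,i}=\kappa\sigma_i^q$, inverting (1) gives
$$S_{t-1,i}=\rho(\sigma_i)S_{t,i},\qquad \rho(\sigma)=1-\frac{(\kappa\sigma^q-\gamma)_+}{1-\gamma}.$$
The function $\rho$ is nonincreasing. It takes values in $(0,1]$ on $[0,\max_i\sigma_i]$, an interval that contains $\sqrt\Phi$. We have $N_{t-1}/N_t=(\mathbb E\rho^a)^{1/a}$. Using $\mathbb E\sigma^2=\Phi$,
$$\Big(\frac{N_t}{N_{t-1}}\Big)^p\Phi^-=\mathbb E[\sigma^2\rho^{-p}]=\Phi\,\mathbb E\rho^{-p}+\mathbb E\big[(\sigma^2-\Phi)\big(\rho(\sigma)^{-p}-\rho(\sqrt\Phi)^{-p}\big)\big].$$
Jensen's inequality gives $\mathbb E\rho^{-p}\ge(N_t/N_{t-1})^p$, and the last integrand is nonnegative. Hence $\Phi^-\ge\Phi$.

For $q\le1$ and $\sigma>\sqrt\Phi$, we have
$$\rho(\sigma)^{-p}-\rho(\sqrt\Phi)^{-p}\ge p\big(\rho(\sqrt\Phi)-\rho(\sigma)\big)\ge p\big(\kappa(\sigma^q-\Phi^{q/2})-\gamma\big)$$
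and
$$(\sigma^2-\Phi)(\sigma^q-\Phi^{q/2})\ge q\sigma^q(\sigma-\sqrt\Phi)^2.$$
Together with $\mathbb E(\sigma^2-\Phi)_+\le\Phi$, these give (3). □

**Lemma 2.** As in Appendix A of the Game paper, monotonicity of the buffer gives
$$S_t^{-p}|m_t|\le(1-\beta)\sum_{j\le t}\beta^{t-j}S_j^{-p}|g_j|.$$
Summing over $t$ proves the first part of (4). The second part follows from
$$|g_t|^q\le S_t-S_{t-1}+\gamma S_{t-1},\qquad (S_t-S_{t-1})S_t^{-p}\le\frac{S_t^{1-p}-S_{t-1}^{1-p}}{1-p}.$$

For $q=1$, we have $a=2-p=r(1-p)$, which gives the equality in (5). Also $N_1=\|g_1\|_*$ and $N_t-N_{t-1}\le\|g_t\|_*$. By concavity,
$$\frac{N_T^{1-p}}{1-p}\le\frac{N_1^{1-p}}{1-p}+\sum_{t=2}^TN_{t-1}^{-p}\|g_t\|_*.$$
Replacing $N_{t-1}^{-p}$ by $N_t^{-p}$ costs at most $N_1^{-p}\max_{t\le T}\|g_t\|_*$, by telescoping. □

## B PROOFS OF LEMMA 3 AND PROPOSITION 1

For both losses, $\psi(x)=-\log\sum_{z\in\mathcal Z}e^{-\langle z,x\rangle}$ for a finite list $\mathcal Z$. For the exponential loss, $\mathcal Z$ lists the $z_k$. For the logistic loss, it lists their nonempty subset sums, as one sees by expanding $\prod_k(1+e^{-\langle z_k,x\rangle})$.

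Let $R=\max_{z\in\mathcal Z}\|z\|$. Then $\psi$ is concave and $R^2$-smooth, and
$$\|u_t\|\le R,\qquad \langle u_t,w\rangle\ge1\quad\text{for all }w\in\mathcal W. \tag{6}$$
In particular, $\Phi_t\ge\|u_t\|^2\ge c$. Note also that $\log\omega_t$ is a nonincreasing, 1-Lipschitz function of $\psi_t$.

**Lemma 3.** We use induction on the statement $\psi_1\le\dots\le\psi_t$. Under this hypothesis, the estimates below hold at every index up to $t$. Their constants do not depend on $t$ or on $\epsilon\le\epsilon_0$.

*Step 1: the momentum error.* Write $m_t=-\bar\omega_t\bar u_t$, where $\bar\omega_t=(1-\beta)\sum_{j\le t}\beta^{t-j}\omega_j\le\omega_1$. With $\bar\theta_t=\eta\bar\omega_tN_t^{-p}$,
$$x_{t+1}-x_t=\bar\theta_t\bar u_t/h_t,\qquad \bar\theta_t/h_t\le\epsilon,\qquad\|\bar u_t\|\le R.$$
Thus $|\psi_{t+1}-\psi_t|\le R^2\epsilon$. Take $\epsilon_0$ so small that $\beta e^{R^2\epsilon_0}\le(1+\beta)/2$. Then
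$$(1-\beta^t)\omega_t\le\bar\omega_t\le C\omega_t.$$

For $j\le t$, we have $\max_iS_{j,i}\ge c\,\omega_j^q$ and $S_{t+1}\le S_j+C(t+1-j)\omega_j^q$. It follows that $N_{t+1}\le CN_t$ and $\|\cdot\|_{(t)}^2\le C(1+t-j)^p\|\cdot\|_{(j)}^2$.

Summation by parts gives
$$\bar u_t-u_t=-\sum_{j<t}\beta^{t-j}\frac{\bar\omega_j}{\bar\omega_t}(u_{j+1}-u_j).$$
Put $b=(3+\beta)/4$, $e_j=\|u_{j+1}-u_j\|_{(j)}$ and $V_t=\sum_{j<t}b^{t-j}e_j^2$. The preceding bounds and Cauchy–Schwarz yield
$$\|\bar u_t-u_t\|_{(t)}^2\le C_1V_t.$$

*Step 2: the potential.* Cocoercivity of $-\nabla\psi$ gives $\langle u_{t+1}-u_t,x_{t+1}-x_t\rangle\le-\|u_{t+1}-u_t\|^2/R^2$. Hence
$$\langle u_{t+1}-u_t,\bar u_t\rangle_{(t)}\le-\frac{e_t^2}{R^2\epsilon}. \tag{7}$$
Expanding $\|u_{t+1}\|_{(t)}^2$, we obtain
$$\Phi_{t+1}^--\Phi_t\le-\Big(\frac2{R^2\epsilon}-2\Big)e_t^2+C_1V_t.$$
Set $W_t=(C_1+1)V_t/(1-b)$. Since $V_{t+1}=b(V_t+e_t^2)$, a sufficiently small $\epsilon_0$ gives
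$$\Phi_{t+1}+W_{t+1}+(\Phi_{t+1}^--\Phi_{t+1})+e_t^2+V_t\le\Phi_t+W_t. \tag{8}$$
The term in parentheses is nonnegative by Lemma 1, and $\Phi_1+W_1=\|u_1\|_{2-s}^2\le C$. Therefore $\Phi_t$, $V_t$ and $\|\bar u_t\|_{(t)}$ are at most $C$. By (7), $e_t\le C\epsilon$, and so $V_t\le C\epsilon^2$.

*Step 3: closing the induction.* By concavity,
$$\psi_{t+1}-\psi_t\ge\bar\theta_t\langle u_{t+1},\bar u_t\rangle_{(t)}\ge\bar\theta_t\big(\Phi_t-Ce_t-C\sqrt{V_t}\big)\ge c\theta_t$$
for small $\epsilon_0$. This closes the induction.

Concavity also gives $\psi_{t+1}-\psi_t\le\bar\theta_t\langle u_t,\bar u_t\rangle_{(t)}\le C\theta_t\le C\epsilon$. Moreover, $\|x_{t+1}-x_t\|_{[h_t]}=\bar\theta_t\|\bar u_t\|_{(t)}\le C\theta_t$. This proves part 1. Summing (8) proves part 2, and it proves part 3 with $\xi_t=C(e_t+\sqrt{V_t}+\beta^t)$. □

**Two consequences.** From here to the end of Appendix C, constants may also depend on $x_1$. Then $ce^{-\psi_t}\le\omega_t\le e^{-\psi_t}$.

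Part 1 gives $\sum_t\theta_t^2\le C\sum_te^{-\psi_t}(\psi_{t+1}-\psi_t)\le C$. By part 3 and Cauchy–Schwarz,
$$\psi_{T+1}\ge\sum_{t\le T}\theta_t\Phi_t-C. \tag{9}$$
Since $N_t\le Ct$, part 1 also gives $e^{\psi_{t+1}}-e^{\psi_t}\ge c\eta t^{-p}$. Hence $\psi_t\to\infty$, and
$$\Theta_T:=\sum_{t\le T}\theta_t\ge c\log(\eta T^{1-p})-C. \tag{10}$$

**Proposition 1.** Since $g_t\to0$, eventually $|g_t|^q\le\gamma S_1$, and the buffer stops changing. From then on, (6) gives $\sqrt{\Phi_t}\,\|w_h\|_{[h]}\ge1$.

In any fixed norm, the sum of the norms of $m_1,\dots,m_T$ is at most that of $g_1,\dots,g_T$. With (9), this gives
$$\|x_{T+1}\|_{[h]}\le\sum_{t\le T}\theta_t\sqrt{\Phi_t}+O(1)\le\|w_h\|_{[h]}\,\psi_{T+1}+O(1)\qquad(T\to\infty).$$
Once $\psi_t>0$, the point $x_t/\psi_t$ lies in $\mathcal W$. Uniqueness of the minimizer therefore gives $x_t/\psi_t\to w_h$. □

Because $\Phi_t+W_t$ is nonincreasing, the bound $\|w_h\|_{[h]}^{-2}\le\Phi_t+W_t$ extends back to every $t$. Averaging it gives
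$$\|w_h\|_{[h]}^{-2}\le\Theta_T^{-1}\Big(\sum_{t\le T}\theta_t\Phi_t+C\Big)\qquad\text{for every }T. \tag{11}$$
Thus an initial segment of the trajectory controls the final classifier.

## C PROOF OF THEOREM 1

*Step 1: the norm of the iterate.* Suppose that $\gamma(T-1)\le1$ and $\Theta_T\ge1$. We claim that
$$\|x_{T+1}\|_r\le\sum_{t\le T}\theta_t\sqrt{\Phi_t}+CE_T,\qquad E_T=\Theta_T^{1-\nu}+\gamma(T-1)\Theta_T. \tag{12}$$
For $q=1$, this follows from (2), (4), (5) and $\Phi_t\le C$.

Let $q<1$. Then $a>1$, so $N_j-N_{j-1}\le C\omega_j^q$. With $N_0=0$, Lemma 3 gives
$$N_t^{1-p}\le C\sum_{j\le t}\omega_j^qN_j^{-p}\le\frac C\eta\sum_{j\le t}e^{(1-q)\psi_j}(\psi_{j+1}-\psi_j)\le\frac C\eta\,\omega_t^{q-1}. \tag{13}$$
Hence $\theta_t\le C\kappa_t$. By (3), Lemma 3 and $D_1=0$,
$$\sum_{t\le T}\theta_tD_t\le C\sum_{t=2}^T(\Phi_t^--\Phi_t+\gamma)\le C. \tag{14}$$

The summands of $\Pi_{T,i}$ equal $\theta_t\pi_{t,i}^{1/r}\sigma_{t,i}$. Fix $\delta\in(0,1]$, and call a pair $(t,i)$ *small* if $S_{t,i}<\delta N_t$.

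For a pair that is not small, $\pi_{t,i}^{1/r-1/2}=(S_{t,i}/N_t)^{-p/2}\le\delta^{-p/2}$. Therefore
$$\pi_{t,i}^{1/r}\sigma_{t,i}\le\pi_{t,i}^{1/r}\sqrt{\Phi_t}+\delta^{-p/2}\sqrt{D_t}.$$
Since $\|\pi_t^{1/r}\|_r=1$, (14) and Cauchy–Schwarz bound the contribution of these pairs to $\|\Pi_T\|_r$ by
$$\sum_{t\le T}\theta_t\sqrt{\Phi_t}+C\delta^{-p/2}\Theta_T^{1/2}.$$

For the small pairs, fix $i$ and $t\le T$, and apply (4) at the last small time not exceeding $t$. With the first inequality in (13), this gives
$$\sum_{j\le t,\ (j,i)\text{ small}}|g_{j,i}|^qS_{j,i}^{-p}\le C\delta^{1-p}N_t^{1-p}\le C\delta^{1-p}\sum_{j\le t}\omega_j^qN_j^{-p}.$$
This comparison holds for every $t\le T$. By Abel summation, it survives multiplication of the $j$th terms by the nonincreasing weights $\omega_j^{1-q}$. Since $|g_{j,i}|\le C\omega_j^{1-q}|g_{j,i}|^q$, the small pairs contribute at most $C\delta^{1-p}\Theta_T$.

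Choosing $\delta=\Theta_T^{-1/(2-p)}$ proves (12).

*Step 2: the margin.* By (2) and (6), $\sqrt{\Phi_t}\ge\mu$. If $\gamma=0$, then (9) and (12) give
$$\mu\|x_t\|_r\le\psi_t+O(\psi_t^{1-\nu}).$$
Together with (10) and $x_t/\psi_t\in\mathcal W$, this proves the assertions for $\gamma=0$.

Let $\gamma>0$. Combine (9) and (12) with $\psi(x)\le\mu\|x\|_r$ and $\mu\sqrt{\Phi_t}\le(\mu^2+\Phi_t)/2$. The result is
$$\sum_{t\le T}\theta_t\Phi_t\le\mu^2\Theta_T+CE_T.$$
Take $T=\lceil1/\alpha\rceil$. Then $\gamma(T-1)\le1/\Lambda$ and $\eta T^{1-p}\ge\Lambda^p$. For large $\Lambda$, the hypotheses of Step 1 hold, and (10) and (11) yield
$$\|w_h\|_{[h]}^2\ge\|w^*\|_r^2-\varepsilon,\qquad\varepsilon=C(\log\Lambda)^{-\nu}. \tag{15}$$

*Step 3: the support of $w^*$.* Our normalization gives $\|h\|_{r/(r-2)}=1$. The projection inequality and Hölder's inequality imply
$$\|w_h\|_{[h]}^2+\|w_h-w^*\|_{[h]}^2\le\|w^*\|_{[h]}^2\le\|w^*\|_r^2.$$
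Hence $\|w_h-w^*\|_{[h]}^2\le\varepsilon$.

Let $J$ be the support of $w^*$, and let $w^*_{-i}$ be $w^*$ with entry $i$ deleted. For $i\in J$ and small $\varepsilon$, (15) and Hölder's inequality give
$$h_i(w_i^*)^2\ge\|w^*\|_r^2-\|w^*_{-i}\|_r^2-\varepsilon\ge c.$$
Thus $\|(w_h-w^*)_J\|\le C\sqrt\varepsilon$.

*Step 4: the other coordinates.* On $I=J^c$, the weights may be arbitrarily small. We use the sign-preserving decomposition familiar from linear programming.

Let $Z$ have rows $z_k^\top$, with column blocks $Z_I$ and $Z_J$. The vector $y=(w_h)_I$ minimizes $\sum_{i\in I}h_iy_i^2$ subject to
$$Z_Iy\ge b':=\mathbf 1-Z_J(w_h)_J.$$
By Step 3, $b'\le C\sqrt\varepsilon$.

Consider the vectors $y'$ for which each entry of $(y',Z_Iy')$ is zero or has the sign of the corresponding entry of $(y,Z_Iy)$. They form a pointed polyhedral cone, and only finitely many such cones exist for the given data. Write $y=\sum_jc_jy^j$, where $c_j>0$ and the $y^j$ are unit extreme rays of this cone.

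A small move from $y$ in the direction $-y^j$ decreases the objective, so it must violate a constraint. Hence some row $k$ has $(Z_Iy)_k=b'_k$ and $(Z_Iy^j)_k>0$. All the rays are nonnegative in that row, so
$$c_j(Z_Iy^j)_k\le b'_k\le C\sqrt\varepsilon.$$
There are finitely many possible rays, and therefore $\|y\|\le C\sqrt\varepsilon$. □

## D PROOF OF THEOREM 2

Fix a small $\delta>0$ and a large $K>1$. In this appendix, constants are independent of $M,K,\delta,\alpha$ and $\beta_2$. For large $M$, we have $\psi_1\ge0$, so $e^{-\psi_t}/2\le\omega_t\le e^{-\psi_t}$.

Let $\tau_1$ and $\tau$ be the first times at which $\psi_t$ exceeds $\psi_1+1$ and $\psi_1+K$, respectively. Define a scalar buffer by
$$F_0=0,\qquad F_t=F_{t-1}+(\omega_t^q-\gamma F_{t-1})_+.$$

We first show that, for $M$ large in terms of $(K,\delta)$,
$$(1-\delta)|z|^qF_t\le S_t\le(1+\delta)|z|^qF_t\qquad(t<\tau). \tag{16}$$
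The map $(S,X)\mapsto\max\{S,(1-\gamma)S+X\}$ is monotone and homogeneous. So (16) holds as long as every $|u_t|^q$ lies between $(1-\delta)|z|^q$ and $(1+\delta)|z|^q$. While (16) holds, $h_t\ge c$, and Lemma 3 gives $\|x_{t+1}-x_1\|\le C(K+1)$. The example $z$ uniquely minimizes $\langle\cdot,v\rangle$ on $\mathcal Z$. Hence $\nabla\psi\to z$ uniformly on this ball around $Mv$ as $M\to\infty$. Induction proves (16).

*Case 1: $\gamma F_{t-1}\ge\omega_t^q/2$ for some $t<\tau_1$.* Then $\gamma S_{\tau-1}\ge c\,\omega_1^q$. For $t\ge\tau$, however, $|g_t|^q\le Ce^{-qK}\omega_1^q$. If $K$ is large, the buffer never changes again, so $S_\infty=S_{\tau-1}$.

*Case 2: otherwise.* Now $F_t-F_{t-1}\ge\omega_t^q/2$ for all $t<\tau_1$. Lemma 3 and (16) give
$$1\le C\sum_{t<\tau_1}\theta_t\le C\eta\,\omega_1^{1-q}\sum_{t<\tau_1}\frac{F_t-F_{t-1}}{F_t^p}\le C\eta\,\omega_1^{1-q}F_{\tau-1}^{1-p}. \tag{17}$$
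Since $F_t\le\omega_1^q/\gamma$, this implies $1\le C\Lambda\omega_1^{1-s}$. If $q\le1$ and $\Lambda\le\Lambda_1$, that is impossible for large $M$.

If $q>1$, then Lemma 3 and (17) give
$$S_\infty-S_{\tau-1}\le C\sum_{t\ge\tau}\omega_t^q\le\frac{CN_\infty^p}{\eta}\sum_{t\ge\tau}\omega_t^{q-1}\theta_t\le\frac{CN_\infty^p}{\eta}\,\omega_1^{q-1}e^{-(q-1)K}\le Ce^{-(q-1)K}N_\infty.$$

In every case that can occur, choosing $\delta$ small and $K$ large makes $h$ arbitrarily close to the normalization of $|z|^s$. The map $h\mapsto w_h$ is scale invariant. It is also continuous on positive vectors, by strong convexity. The theorem follows. □

## E PROOF OF THEOREM 3

We follow the margin and alignment strategy of Lyu & Li (2020) and Tsilivis et al. (2025), replacing the norm of the iterate by an upper bound obtained from the buffer. Constants may depend on the network, $x_1$, $p$ and $\beta$, but not on $t$ or on sufficiently small $\eta$.

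Write $f_t=f(x_t)=\omega_t$ and $P_t=\eta S_t^{-p}\le C\eta$. Define
$$Y_t=\theta_t\Phi_t=\frac{\|g_t\|_{[P_t]}^2}{f_t},\qquad X_t=\frac{\|m_t\|_{[P_t]}^2}{f_t},$$
$$\Psi_t=\frac{\psi_1}2+\sum_{j<t}Y_j,\qquad A_t=\|x_1\|_r+1+\sum_{j<t}\theta_j\|u_j\|_*.$$
Fix $\zeta\in(0,1]$ and $b\in(0,1)$ with $\beta e^\zeta\le b$, and put $c_0=\Psi_1/(eA_1^L)>0$. We prove by induction that
$$\psi_t\ge\Psi_t\ge c_0A_t^L,\qquad\|x_t\|_r\le A_t,\qquad|\psi_t-\psi_{t-1}|\le\zeta, \tag{18}$$
where $\psi_0:=\psi_1$. This holds at $t=1$. Assume that it holds for all $t\le T$.

*Step 1: local bounds.* Since $\psi(x)\le C\|x\|^L$, (18) gives $c\le\|x_t\|^L\le C\psi_t$. Thus $\|u_t\|\le C\psi_t$ and $\|g_t\|\le C\psi_te^{-\psi_t}\le C$. Using $\psi_t\le\psi_j+t-j$,
$$\psi_t\|m_t\|\le C\sum_{j\le t}\beta^{t-j}(\psi_j+t-j)\psi_je^{-\psi_j}\le C.$$
Hence $\|x_{t+1}-x_t\|\le C\eta/\psi_t$.

For small $\eta$, norms on the segment $[x_t,x_{t+1}]$ are within a factor two of $\|x_t\|$. On this segment, $\psi$ varies by at most $C\eta\le\zeta$. By homogeneity, $\nabla\psi$ and $\nabla f$ have Lipschitz constants there of at most $C\psi_t^2$ and $Cf_t\psi_t^2$, respectively. Lemma 2 gives $\|x_{T+1}\|_r\le A_{T+1}$ for small $\eta$.

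Put $\epsilon_t=\eta e^{-\Psi_t/2}$, which is nonincreasing. Then
$$\eta f_t\psi_t^2\le C\epsilon_t,\qquad Y_t\le C\epsilon_t\le\zeta,\qquad\sum_{t\le T}\epsilon_tY_t\le C\eta. \tag{19}$$
The last bound follows by comparison with an integral, since $Y_t=\Psi_{t+1}-\Psi_t\le1$.

*Step 2: progress with momentum.* For $j\le t$, both $\sqrt{f_j/f_t}$ and $\epsilon_j/\epsilon_t$ are at most $e^{\zeta(t-j)/2}$. Since $P_t\le P_j$, Cauchy–Schwarz gives $X_t\le C\sum_{j\le t}b^{t-j}Y_j$. Also,
$$\|x_{j+1}-x_j\|^2\le C\eta f_jX_j,\qquad\|g_{j+1}-g_j\|_{[P_t]}\le C\epsilon_j\sqrt{f_jX_j}.$$
Insert the identity
$$m_t=(1-\beta^t)g_t-\sum_{j<t}\beta^{t-j}(1-\beta^j)(g_{j+1}-g_j)$$
into the smoothness inequality for $\psi$. We obtain
$$\psi_{t+1}-\psi_t\ge(1-\beta^t)Y_t-C\epsilon_t\sum_{j<t}b^{t-j}\sqrt{Y_tX_j}-C\epsilon_tX_t.$$
Sum over $t$, use $2\sqrt{Y_tX_j}\le Y_t+X_j$, and interchange the geometric sums. Monotonicity of $\epsilon_t$ and (19) bound the total error by $C\eta$. Therefore, for small $\eta$,
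$$\psi_{T+1}\ge\psi_1+\sum_{t\le T}Y_t-C\eta\ge\Psi_{T+1}.$$

*Step 3: the margin.* We have $u_t=\sum_k\lambda_{t,k}\nabla\phi_k(x_t)$, where $\lambda_{t,k}=e^{-\phi_k(x_t)}/f_t$. Euler's identity gives $\langle u_t,x_t\rangle\ge L\psi_t\ge L\Psi_t$. Put
$$\delta_t=\frac{A_{t+1}-A_t}{A_t},\qquad\chi_t=\frac{\langle u_t,x_t\rangle}{A_t\|u_t\|_*}\in(0,1].$$
By (2), $Y_t\ge\theta_t\|u_t\|_*^2\ge L\Psi_t\delta_t/\chi_t$. Now use $y-y^2\le\log(1+y)\le y$ for $y\ge0$, together with $\sum_{t\le T}Y_t^2\le C\eta$. This gives
$$\log\frac{\Psi_{T+1}}{A_{T+1}^L}\ge\log\frac{\Psi_1}{A_1^L}+L\sum_{t\le T}\delta_t\Big(\frac1{\chi_t}-1\Big)-C\eta. \tag{20}$$
For $C\eta\le1$, the induction is complete.

*Step 4: alignment.* Suppose that $A_t$ were bounded. Then $x_t$ would be bounded by (18), and $N_t$ by (5). Both $\theta_t$ and $\|u_t\|_*\ge L\Psi_1/A_t$ would be bounded away from zero, contradicting the boundedness of $A_t$. Hence $A_t\to\infty$, and (18) gives $f_t\to0$.

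The left side of (20) is bounded above, so $\sum_t\delta_t(1/\chi_t-1)<\infty$. Also $\delta_t\le Y_t/(L\Psi_t)\to0$. Fix $\kappa\in(0,1)$. For large $t$, the indices $j\le t$ with $A_j\ge(1-\kappa)A_t$ have $\sum_j\delta_j\ge\kappa/2$, and the first of them tends to infinity with $t$. One of them must therefore have $\chi_j\ge1-\kappa$. Letting $\kappa\to0$ slowly, we obtain indices $t'=t'(t)\le t$ with
$$A_{t'}/A_t\to1,\qquad\chi_{t'}\to1.$$

Let $B_t=\eta S_{t-1}^{1-p}/(1-p)$, a nonnegative and nondecreasing vector. Lemma 2 gives
$$\|B_t\|_r\le A_t,\qquad\|B_{t'}\|_r\ge\|x_{t'}\|_r-C\ge\chi_{t'}A_{t'}-C.$$
Consequently,
$$\|B_t-B_{t'}\|_r^r\le\|B_t\|_r^r-\|B_{t'}\|_r^r=o(A_t^r).$$
The proof of (4), started at $t'$, gives $|x_t-x_{t'}|\le B_t-B_{t'}+C\eta$. The last term accounts for the bounded momentum $m_{t'-1}$. Thus $\|x_t-x_{t'}\|_r=o(\|x_{t'}\|_r)$. Every limit direction of $x_t$ is therefore a limit direction along a sequence on which $\chi_t\to1$.

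*Step 5: the KKT conditions.* Let $\bar x$ be such a limit, with $\|\bar x\|_r=1$. By (18), $\min_k\phi_k(\bar x)\ge c_0$. Along a further subsequence, $\lambda_t\to\bar\lambda$. Since $\|x_t\|\to\infty$, the probability vector $\bar\lambda$ is supported on the indices that minimize $\phi_k(\bar x)$. Along this subsequence,
$$\frac{u_t}{\|x_t\|_r^{L-1}}\to\bar u=\sum_k\bar\lambda_k\nabla\phi_k(\bar x),\qquad\langle\bar u,\bar x\rangle=L\min_k\phi_k(\bar x)>0.$$
Because $\chi_t\to1$, we have $\langle\bar u,\bar x\rangle=\|\bar u\|_*$. Equality in Hölder's inequality makes $\bar u$ a positive multiple of $\operatorname{sign}(\bar x)|\bar x|^{r-1}$. After rescaling $\bar x$ so that $\min_k\phi_k=1$, we obtain feasibility, stationarity and complementary slackness. □
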